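\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\stitle}[1]{\vspace{1ex}\noindent{\bf #1}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\tO}{\widetilde O}
\newcommand{\E}{\mathbb E}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sd}{\operatorname{sd}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{RENE: Relative-Error Network Embedding in Nearly Linear Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Network embeddings such as PSNE, STRAP and NetMF aim at the best rank-$k$ approximation of a matrix $M$, the entrywise truncated logarithm of a random-walk proximity matrix. Two obstacles stand in the way. (1) The matrix is dense, and forming it takes $\tO(mn)$ time on a graph with $n$ vertices and $m$ edges. (2) Scalable methods factorize a surrogate, and their output is not guaranteed to be near the optimal squared Frobenius error $\OPT$. We show that sparsifying before the logarithm can lose a factor $\Omega(n/\log^2n)$, even on a tree. We then give RENE, an algorithm for \textbf{R}elative-\textbf{E}rror \textbf{N}etwork \textbf{E}mbedding. On every graph it returns a rank-$k$ matrix with squared error at most $(1+\eps)\OPT+\eps n$ in time $\tO(mk/\eps^2+nk^2/\eps^4)$. The additive term is $\eps/n$ per entry, and for Personalized PageRank it can be dropped for $k$ up to order $\log^2n$. Under the Strong Exponential Time Hypothesis, lowering it to $n^{1-\delta}$ for NetMF requires time $n^{1+\delta-o(1)}$ on sparse graphs, which RENE matches. The main tool is a sparsifier whose accuracy at an entry is the product of a random row priority and a random column priority. It applies to any short product of sparse nonnegative matrices.
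\end{abstract}

\section{Introduction}
A network embedding represents each vertex of a graph by a short vector, which is then used for tasks such as classification and link prediction. A successful family of methods works in three steps \cite{netmf,strap,psne}. It chooses a proximity matrix $X$ built from random walks, such as the rescaled Personalized PageRank (PPR) matrix. It applies $\log^+x=\max(0,\ln x)$ to each entry to obtain $M$. It then reads the vectors off the best rank-$k$ approximation $[M]_k$. The logarithm matters for accuracy in experiments \cite{psne,sketchne}, but it removes the structure that makes $X$ easy to multiply by a vector.

Lin et al.\ \cite{psne} proposed PSNE to obtain such an embedding in $\tO(mk+nk^2)$ time with a provable error bound. Their work and its predecessors leave two problems open. (1) \textbf{The known error bounds are as large as the matrix.} For PPR one always has $\|M\|_F^2=O(n^2)$, and the squared error stated in \cite{psne} is also $O(n^2)$. Yet the optimum $\OPT=\|M-[M]_k\|_F^2$ can be $\tO(n)$. (2) \textbf{Sparsifying before the logarithm can destroy the embedding.} An entry of $X$ that is a little above $1$ is typically replaced by $0$, and occasionally by a large value that the logarithm then flattens. Proposition~\ref{prop:spider} gives a tree on which this causes error $\Omega(n^2)$ unless almost $n^2$ paths are sampled. To our knowledge, the only previous way to guarantee error close to $\OPT$ on all graphs is to form $M$, in $\tO(mn)$ time.

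We show that the running time of PSNE already suffices, up to logarithmic factors and a polynomial in $1/\eps$, to find a rank-$k$ matrix $B$ with
\begin{equation}\label{eq:goal}
\|M-B\|_F^2\le(1+\eps)\OPT+\eps n .
\end{equation}
Our starting point is an experimental finding of \cite{psne}: combining sampled paths with one step of deterministic propagation saves many samples. We vary the amount of propagation randomly across columns, and the number of paths randomly across rows. The two costs add, while the two gains in precision multiply. The resulting sparse matrix is too noisy to factorize, but it reveals which columns of $M$ a given approximation explains badly. Only those columns need to be computed. Our contributions are the following.

\begin{itemize}
\item We construct this sparsifier (Theorem~\ref{thm:sparse}) and use it to sample the columns of $M-B$ by squared length, for any low-rank $B$ (Theorem~\ref{thm:residual}).
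\item We achieve \eqref{eq:goal} in time $\tO(mk/\eps^2+nk^2/\eps^4)$ for the PPR, PSNE, STRAP and NetMF matrices, with no assumption on degrees, expansion or spectrum (Theorem~\ref{thm:main}). For PPR and $k$ up to order $\log^2n$ the guarantee is purely multiplicative (Corollary~\ref{cor:pure}).
\item We prove, under the Strong Exponential Time Hypothesis (SETH), that our trade-off between time and additive error is optimal for NetMF on sparse graphs. For PPR, a polynomial dependence on $1/\eps$ is necessary, and a constant-factor approximation in the spectral norm needs time $n^{2-o(1)}$ (Theorem~\ref{thm:hard}).
\end{itemize}

\section{Related Work}
\subsection{Matrix Based Network Embedding}
Building on Levy and Goldberg \cite{levy}, NetMF \cite{netmf} identified the matrix that DeepWalk \cite{deepwalk} factorizes implicitly. NetSMF \cite{netsmf} sparsifies it before taking the logarithm. On regular graphs its error bound is $O(\eps n^{3/2})$ in Frobenius norm. PSNE \cite{psne} applies the same approach to PPR and adds a multiple-perspective step, which averages each row with the rows of neighbouring vertices. STRAP \cite{strap} runs a backward push from every vertex, which has an $O(mn)$ time bound when PPR values of order $1/n$ are kept. SketchNE \cite{sketchne} replaces $X$ by a low-rank matrix before the logarithm, and NRP \cite{nrp} omits the logarithm. None of these gives a relative-error bound for $M$.

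\subsection{Sampling Based Low-Rank Approximation}
Entrywise transformed matrices have been studied in distributed and streaming models \cite{wz,liang,jiang}. Those algorithms read all entries and have additive error at least $\eps\|M\|_F^2$, which here can be of order $\eps n^2$. Relative error is possible in sublinear time for positive semidefinite matrices with constant-time access to entries \cite{mw}, but $M$ has neither property in general. Sarl\'os et al.\ \cite{sarlos} proved SETH-hardness for transforms of low-rank matrices by placing orthogonal pairs beyond a kink of the transform. Our reduction realizes their idea by random walks on a simple graph.

The outer loop of RENE uses known tools: ridge leverage score sampling \cite{cmm}, repeated halving of the ridge parameter \cite{lmp,klmms}, sampling by residuals \cite{drvw}, and regression from sampled rows \cite{dmm}. The new part is to draw the samples without forming the matrix.

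\subsection{Random Walk Based Proximity Estimation}
Backward push is due to Andersen et al.\ \cite{abc}. Its combination with forward walks, and the idea of indexing residues by vertex in order to sample targets, come from Lofgren, Banerjee and Goel \cite{lbg,bl}. Their estimator takes about $\sqrt m$ time for one entry at constant precision. Vial and Subramanian \cite{vs} share work among many pairs. Cohen and Lewis \cite{cl} sample products of nonnegative matrices by walks. Random precisions were introduced for streaming by Andoni, Krauthgamer and Onak \cite{ako}. Our sparsifier applies them independently to the two halves of the bidirectional estimator.

\section{Preliminaries}
Let $G$ be a simple undirected graph with $n$ vertices, $m$ edges and no isolated vertex. It has adjacency matrix $A$, degrees $d_u$, degree matrix $D$ and transition matrix $P=D^{-1}A$. The PPR matrix is $\Pi=\sum_{r\ge0}\alpha(1-\alpha)^rP^r$. We consider four proximity matrices:
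\begin{equation}\label{eq:four}
\underbrace{\mu n\Pi}_{\text{PPR}},\qquad
\underbrace{\mu nW\Pi}_{\text{PSNE}},\qquad
\underbrace{\mu n(\Pi+\Pi^\top)}_{\text{STRAP}},\qquad
\underbrace{\frac{2m}{bT}\sum_{r=1}^TP^rD^{-1}}_{\text{NetMF}} .
\end{equation}
The parameters $\alpha\in(0,1)$, $\mu>0$, $b\ge1$ and $T$ are constants. The multiple-perspective weights $W$ are part of the input. They satisfy $W_{uu}=1/(d_u+1)$ and $0\le W_{uv}\le A_{uv}/\sqrt{(d_u+1)(d_v+1)}$ for $u\ne v$. Our algorithm works in the following more general setting.

\begin{definition}[Layered Matrix]
A \emph{layered matrix} is an $n\times n$ product $X=X_1\cdots X_L$ of $L\le n$ nonnegative, possibly rectangular, matrices given by their nonzero entries. Its \emph{size} is $s=nL+\sum_\ell\operatorname{nnz}(X_\ell)$ and its \emph{mass} is $S=\sum_{u,v}X_{uv}$. A function $f$ is \emph{admissible} if $f(0)=0$ and $|f(x)-f(y)|\le2|\sqrt x-\sqrt y|$ for all $x,y\ge0$.
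\end{definition}

The functions $\log^+x$, $\ln(1+x)$ and $\sqrt x$ are admissible. Put $M=f(X)$, entrywise. Then $\|M\|_F^2\le4S$, and one row or column of $M$ can be computed in $O(s)$ time. We write $M_v$ for column $v$ and $\sigma_1\ge\sigma_2\ge\cdots$ for the singular values of $M$.

\stitle{Problem Statement.} Given $X$, $f$ and $k\le n$, output a matrix $B$, as the product of an $n\times k$ and a $k\times n$ matrix, for which $\|M-B\|_F^2$ is close to $\OPT=\sum_{i>k}\sigma_i^2$.

\stitle{Conventions.} We count operations on real numbers. All parameters and their reciprocals are at most polynomial in $n$, and $\tO$ hides powers of $\log n$. We put $a=12\ln n$, and ``w.h.p.'' means with probability $1-O(n^{-9})$. A \emph{priority} is a uniform random number in $(0,1)$, and all priorities are independent. A routine \emph{fails} if it draws a priority below $n^{-10}$ or if one of its w.h.p.\ guarantees is violated. Expected costs count nothing after a failure, so the reciprocal of a priority contributes at most $10\ln n$ to an expectation. A time limit on the final algorithm removes this convention.

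We use two standard inequalities. If $Z$ is a sum of independent $[0,1]$-valued variables, then
\begin{equation}\label{eq:chernoff}
\Pr\big[|\sqrt Z-\sqrt{\E Z}|>\sqrt a\big]\le2e^{-a}.
\end{equation}
This is the Chernoff bound combined with $x\ln(x/y)-x+y\ge(\sqrt x-\sqrt y)^2$. If $Z_i$ are independent symmetric $r\times r$ matrices with $\E Z_i=0$, $\|Z_i\|_2\le\gamma$ and $\|\sum_i\E Z_i^2\|_2\le\gamma$, then the matrix Bernstein inequality \cite{tropp} gives
\begin{equation}\label{eq:bernstein}
\Pr\Big[\big\|\textstyle\sum_iZ_i\big\|_2\ge\eps\Big]\le2r\,e^{-3\eps^2/(8\gamma)}\qquad(0<\eps\le1).
\end{equation}

\section{RENE: Our Proposed Solution}
RENE has three parts. Section~\ref{sec:sparse} builds a sparse estimate of $X$ with random, nonuniform precision. Section~\ref{sec:residual} uses it to find badly approximated columns. Section~\ref{sec:rene} calls this search $O(\log n)$ times to select $\tO(k/\eps^2)$ columns of $M$, and factorizes them.

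\subsection{Priority Sparsification for the Proximity Matrix}\label{sec:sparse}
We first turn the product into a Markov chain. Let $h^{(L)}=\mathbf 1$ and $h^{(\ell-1)}=X_\ell h^{(\ell)}$. Discard each state $w$ of layer $\ell$ with $h^{(\ell)}_w=0$, since it contributes nothing to $X$. Define
\[
P_\ell(w,w')=X_\ell(w,w')\,h^{(\ell)}_{w'}\big/h^{(\ell-1)}_w,\qquad
\pi_\ell=P_{\ell+1}\cdots P_L,\qquad h=h^{(0)}.
\]
Every $P_\ell$ and $\pi_\ell$ is row-stochastic, $X_{uv}=h_u\pi_0(u,v)$, and $\sum_uh_u=S$.

\begin{algorithm}[ht]
\caption{\textit{Priority Sparsifier}}\label{alg:sparse}
\textbf{Input}: A layered matrix $X$; $\theta>0$; row priorities $p_u$; column priorities $q_v$\\
\textbf{Output}: A sparse matrix $\widehat X$
\begin{algorithmic}[1]
\FOR{each column $v$}
\STATE $z^v_L\leftarrow e_v$
\FOR{$\ell=L$ down to $1$}
\STATE $y^v_\ell\leftarrow z^v_\ell$ with all entries that are at least $q_v$ set to zero
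\STATE $z^v_{\ell-1}\leftarrow P_\ell(z^v_\ell-y^v_\ell)$ \quad // push the large entries
\ENDFOR
\ENDFOR
\FOR{each row $u$ with $h_u>0$}
\STATE Run $N_u=\lceil4Lah_u/(\theta p_u)\rceil$ independent walks $u=w_0,w_1,\dots,w_L$
\STATE For each walk, each $\ell\ge1$ and each $v$, toss a coin with bias $y^v_\ell(w_\ell)/q_v$
\STATE $K_{uv}\leftarrow$ the total number of heads for $v$
\STATE $\widehat X_{uv}\leftarrow h_u\big(z^v_0(u)+q_vK_{uv}/N_u\big)$, storing only nonzero values
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Priority Sparsifier]\label{thm:sparse}
Algorithm~\ref{alg:sparse} can be implemented in expected time $\tO(s+L^2S/\theta)$. Conditionally on the priorities, w.h.p.\ every admissible $f$ satisfies
\begin{equation}\label{eq:precision}
|f(\widehat X_{uv})-f(X_{uv})|^2\le\theta\,p_uq_v\qquad\text{for all }u,v .
\end{equation}
\end{theorem}

\begin{proof}
\emph{Accuracy.} Line 5 gives $P_1\cdots P_\ell z^v_\ell=P_1\cdots P_{\ell-1}z^v_{\ell-1}+P_1\cdots P_\ell y^v_\ell$. Summing over $\ell$ yields
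\[
\pi_0e_v=z^v_0+\sum_{\ell=1}^LP_1\cdots P_\ell\,y^v_\ell .
\]
Fix the priorities. One walk from $u$ produces between $0$ and $L$ heads for $v$, with mean $(\pi_0(u,v)-z^v_0(u))/q_v$. Hence $\E\widehat X_{uv}=X_{uv}$. By \eqref{eq:chernoff} for $K_{uv}/L$, w.h.p.\ $|\sqrt{K_{uv}}-\sqrt{\E K_{uv}}|\le\sqrt{La}$ for all $u,v$. Adding the same nonnegative number to two nonnegative numbers brings their square roots closer. Therefore
\[
\Big|\sqrt{\widehat X_{uv}}-\sqrt{X_{uv}}\Big|^2\le\frac{h_uq_v}{N_u}\,La\le\frac{\theta p_uq_v}{4},
\]
which implies \eqref{eq:precision}.

\emph{Cost of the pushes.} Downward induction on $\ell$ gives $0\le y^v_\ell(w)\le z^v_\ell(w)\le\pi_\ell(w,v)$. So the state $w$ of layer $\ell$ is pushed for $v$ only if $q_v\le\pi_\ell(w,v)$. The expected number of such $v$ is $\sum_v\pi_\ell(w,v)=1$. A push reads column $w$ of $P_\ell$. Thus all pushes together take expected time $\tO(s)$, and this also bounds the number of nonzero entries in the vectors $y$ and $z$.

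\emph{Cost of the walks.} The expected number of walks is $\tO(n+LS/\theta)$, and each has $L$ steps. At each state, group the nonzero coin biases in advance into the classes $(2^{-i-1},2^{-i}]$ for $0\le i<\lceil\log_2n\rceil$, and a last class of biases at most $1/n$. To toss the coins of one class, select candidates at the upper rate of the class by geometric skips, and accept each with the appropriate probability. A visit then takes expected time $O(\log n+\text{sum of the biases})$. The walks are independent of $q$, and the expected sum of the biases at any state is at most
\[
\sum_v\pi_\ell(w,v)\,\E[1/q_v]\le10\ln n.
\]
The total is $\tO(nL+L^2S/\theta)$.
\end{proof}

\stitle{Remark.} For PPR we have $S=\Theta(n^2)$, so nearly linear time allows $\theta\approx n$. Then \eqref{eq:precision} says nothing about a typical entry. However, any fixed block with $x$ rows and $y$ columns is likely to contain an entry with $p_uq_v\approx1/(xy)$. An error of $\eta$ on each entry of the block is visible there once $xy\eta^2\gg\theta$. So the sparsifier detects total squared error $\theta$, however that error is spread.

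\subsection{From Priority Sparsification to Residual Sampling}\label{sec:residual}
We need a standard dyadic search for large entries.

\begin{lemma}\label{lem:heavy}
Let $F=F'F''$ with $F'\in\mathbb R^{n\times r}$ and $F''\in\mathbb R^{r\times n}$. W.h.p., all pairs with $|F_{uv}|\ge1$ can be listed in time $\tO(r(n+\|F\|_F^2))$.
\end{lemma}

\begin{proof}
Let $\Gamma$ be a normalized Gaussian matrix with $O(\log n)$ rows and $n$ columns. For every dyadic interval $I$ of rows, compute $\Gamma_{*,I}F'_{I,*}$ by adding the matrices of its two halves. This takes time $\tO(nr)$ in total. By the Johnson--Lindenstrauss lemma, w.h.p.\ $\|\Gamma_{*,I}F'_{I,*}F''_v\|^2=(1\pm\frac12)\|F_{I,v}\|^2$ for all $I$ and $v$. Each such estimate costs $\tO(r)$. For each $v$, descend the dyadic tree through the intervals whose estimate is at least $1/2$, and test the leaves exactly. No large entry is missed. An interval that passes has $\|F_{I,v}\|^2\ge1/3$, so at most $3\|F_v\|^2$ pass on each level.
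\end{proof}

\begin{theorem}[Residual Sampling]\label{thm:residual}
Let $B$ be given as the product of an $n\times r$ and an $r\times n$ matrix. Let $R=M-B$ and $\theta>0$, and let $q$ be column priorities independent of $B$. In expected time
\[
\tO\Big(s+nr+\frac{L^2S+r\|M\|_F^2+r\|R\|_F^2}{\theta}\Big)
\]
one can compute a set of expected size $\tO(\|R\|_F^2/\theta)$ that w.h.p.\ contains every $v$ with $\|R_v\|^2\ge\theta q_v$.
\end{theorem}

\begin{proof}
Draw row priorities $p$. Put $\theta'=\theta/(16a)$ and $\eta_{uv}=\sqrt{\theta'p_uq_v}$. Theorem~\ref{thm:sparse} gives a sparse matrix $\widehat M=f(\widehat X)$ with $|\widehat M_{uv}-M_{uv}|\le\eta_{uv}$. List all pairs with $|\widehat M_{uv}|\ge2\eta_{uv}$ or $|B_{uv}|\ge\eta_{uv}$. The former lie in the support of $\widehat X$. The latter are found by Lemma~\ref{lem:heavy}, because $(B_{uv}/\eta_{uv})$ is $B$ with rescaled rows and columns. Output each $v$ that occurs in a listed pair with $|\widehat M_{uv}-B_{uv}|\ge2\eta_{uv}$.

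Suppose $|R_{uv}|\ge4\eta_{uv}$. Then $|B_{uv}|\ge\eta_{uv}$ or $|M_{uv}|\ge3\eta_{uv}$, so the pair is listed. Also $|\widehat M_{uv}-B_{uv}|\ge3\eta_{uv}$, so $v$ is output. The supposition is equivalent to $p_u\le aR_{uv}^2/(\theta q_v)$. If $\|R_v\|^2\ge\theta q_v$, the probability over $p$ that it holds for no $u$ is
\[
\prod_u\max\Big(0,\,1-\frac{aR_{uv}^2}{\theta q_v}\Big)\le e^{-a}.
\]
A union bound over $v$ proves the containment.

For any fixed matrix $F$, the sum $\sum_{u,v}F_{uv}^2/\eta_{uv}^2$ has expectation $\tO(\|F\|_F^2/\theta)$, and it bounds the number of pairs with $|F_{uv}|\ge\eta_{uv}$. Every output column contains such a pair for $F=R$, which bounds the output size. Every listed pair is such a pair for $F=M$ or $F=B$, and costs $O(r)$ to test. The sum for $F=B$ also bounds the cost of Lemma~\ref{lem:heavy}. Finally, $\|B\|_F^2\le2\|M\|_F^2+2\|R\|_F^2$.
\end{proof}

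\subsection{Our RENE and Theoretical Analysis}\label{sec:rene}
For $\lambda>0$ define
\[
H_\lambda=MM^\top+\lambda I,\qquad
\sd(\lambda)=\sum_vM_v^\top H_\lambda^{-1}M_v=\sum_i\frac{\sigma_i^2}{\sigma_i^2+\lambda}.
\]
The terms of the first sum are the ridge leverage scores. The second sum shows that
\begin{equation}\label{eq:sd}
\sd(\lambda)\le k+\OPT/\lambda,\qquad \sd(\lambda/2)\le2\sd(\lambda).
\end{equation}
Call $C$ a \emph{$(\lambda,\eps)$-sketch} if $(1-\eps)H_\lambda\preceq CC^\top+\lambda I\preceq(1+\eps)H_\lambda$. This is a spectral approximation taken \emph{after} the logarithm.

Algorithm~\ref{alg:rene} uses a routine $\textsc{Regress}(Q,t)$, specified in Lemma~\ref{lem:regress}, that approximates $QQ^\top M$ from $t$ rows of $M$. It returns $0$ if $Q$ is empty. Its purpose inside \textsc{Refine} is to split each score into an explicit low-rank part and a residual part, to which Theorem~\ref{thm:residual} applies.

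\begin{algorithm}[ht]
\caption{\textit{RENE}}\label{alg:rene}
\textbf{Input}: A layered matrix $X$; an admissible $f$; the dimension $k$; $\eps\in(0,1)$; $\Delta>0$\\
\textbf{Output}: A matrix $B$ of rank at most $k$, in factored form
\begin{algorithmic}[1]
\STATE $\lambda\leftarrow4S$; \ $C\leftarrow$ the matrix with no columns; \ $\hat d\leftarrow0$
\WHILE{$\lambda>\Delta/k$ and $\hat d<9k$}
\STATE $\lambda\leftarrow\lambda/2$; \ $(C,\hat d)\leftarrow\textsc{Refine}(C,\lambda,1/2)$
\ENDWHILE
\STATE $\lambda\leftarrow\lambda/2$; \ $(C,\hat d)\leftarrow\textsc{Refine}(C,\lambda,\eps/10)$
\STATE $U\leftarrow$ orthonormal eigenvectors for the $k$ largest eigenvalues of $CC^\top$
\RETURN $\textsc{Regress}(U,\lceil11k\ln(4k)+8000k/\eps\rceil)$
\STATE \textbf{Function} $\textsc{Refine}(C,\lambda,\eps)$:
\STATE \quad $\widehat H\leftarrow CC^\top+2\lambda I$, represented by the thin SVD of $C$; \ $\rho\leftarrow8a/\eps^2$
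\STATE \quad $Q\leftarrow$ an $n\times r$ orthonormal basis of the range of $C$; \ $B\leftarrow\textsc{Regress}(Q,\lceil11r\ln(4r)\rceil)$
\STATE \quad Draw fresh priorities $q$; \ $J_1\leftarrow\{v:q_v\le4\rho B_v^\top\widehat H^{-1}B_v\}$
\STATE \quad $J_2\leftarrow$ the set of Theorem~\ref{thm:residual} for $B$, $q$ and $\theta=\lambda/(2\rho)$
\STATE \quad For $v\in J_1\cup J_2$, compute $M_v$ and $g_v=M_v^\top\widehat H^{-1}M_v$, and keep $v$ if $q_v\le\rho g_v$
\STATE \quad \textbf{return} the kept columns $M_v/\sqrt{\min(1,\rho g_v)}$, and $\hat d=\sum_{v\text{ kept}}\max(g_v,1/\rho)$
\end{algorithmic}
\end{algorithm}

The next four statements are proved in Section~\ref{app:error}.

\begin{theorem}\label{thm:general}
Let $X$ be layered and $f$ admissible. With probability at least $0.9$, Algorithm~\ref{alg:rene} returns $B$ with $\|M-B\|_F^2\le(1+\eps)\OPT+\eps\Delta$ in time
\[
\tO\Big(\frac{sk}{\eps^2}+\frac{nk^2}{\eps^4}+\frac{kL^2S+k^2\|M\|_F^2}{\eps^2\Delta}\Big).
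\]
\end{theorem}

\begin{theorem}[Main Theorem]\label{thm:main}
Let $X$ be any of the four matrices in \eqref{eq:four}, and let $M=\log^+X$. For every graph, every $k$ and every $\eps\in(0,1)$, a matrix $B$ of rank at most $k$ with
\[
\|M-B\|_F^2\le(1+\eps)\OPT+\eps n
\]
can be computed with probability at least $0.9$ in time $\tO(mk/\eps^2+nk^2/\eps^4)$. For $0<\delta\le1$, the term $\eps n$ can be lowered to $\eps n^{1-\delta}$ at the cost of a factor $n^\delta$ in time.
\end{theorem}

For PPR the diagonal of $M$ is large, and this often absorbs the additive term.

\begin{corollary}\label{cor:pure}
Put $\tau=\ln(\alpha\mu n)$ for the PPR matrix and $\tau=\ln\big(\alpha\mu n/(1+2m/n)\big)$ for the PSNE matrix. If $(2/e)\sqrt{\mu k}\le\tau-1$, then $\OPT\ge n$. Hence the output of Theorem~\ref{thm:main} satisfies $\|M-B\|_F^2\le(1+2\eps)\OPT$.
\end{corollary}

For example, the YouTube graph in \cite{psne} has $n=1{,}138{,}499$ and $m=2{,}990{,}443$, and is used with $\alpha=0.35$ and $\mu=1$. The condition then holds for all $k\le180$.

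When there is a spectral gap, the guarantee passes to the embedding vectors.

\begin{corollary}\label{cor:embed}
Suppose $\sigma_{k+1}\le(1-\gamma)\sigma_k$ with $0<\gamma<1$, and let $B$ satisfy \eqref{eq:goal}. Let $Z$ and $Z_*$ be the embeddings $U\sqrt\Sigma$ given by the SVDs of $B$ and $[M]_k$. Then $\|ZZ^\top-Z_*Z_*^\top\|_F^2\le2\eps(\OPT+n)/\gamma$.
\end{corollary}

\section{Hardness Results}
Two questions remain.
\begin{itemize}
\item \textbf{RQ1:} Would a sharper analysis give \eqref{eq:goal} for PSNE itself?
\item \textbf{RQ2:} Can any nearly linear time algorithm do substantially better than \eqref{eq:goal}?
\end{itemize}

\subsection{Sparsifying Before the Logarithm}
\begin{proposition}\label{prop:spider}
Fix $\alpha$ and $\mu\ge11/(\alpha(1-\alpha)^4)$, and let $k\ge3$. There are trees on which the PSNE matrix, with $W$ equal to its upper bound, has $\OPT=O(n\log^2n)$ and the following property. Let $\widetilde\Pi$ be any matrix with $o(n^2/\log^2n)$ nonzero entries of polynomial magnitude, and let $\widetilde M=\log^+(\mu nW\widetilde\Pi)$, with negative entries mapped to $0$. Then both $\widetilde M$ and $[\widetilde M]_k$ are at squared Frobenius distance at least $(1/4-o(1))n^2$ from $M$.
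\end{proposition}

\begin{proof}
Join a centre to $y_1,\dots,y_t$, and join each $y_i$ to a leaf $x_i$, so that $n=2t+1$. By symmetry, $M$ is the sum of a matrix with $3\times3$ constant blocks and a matrix supported on the $4t$ pairs that lie in a common leg. Entries are $O(\log n)$, so $\OPT=O(n\log^2n)$.

For $i\ne j$ we have $P^4(x_i,x_j)=1/(4t)$, and $W_{x_ix_i}=1/2$. So $X_{x_ix_j}\ge\mu\alpha(1-\alpha)^4/4>e$ and $M_{x_ix_j}\ge1$. On the other hand, row $x_i$ of $W\widetilde\Pi$ is a combination of rows $x_i$ and $y_i$ of $\widetilde\Pi$. The leaf rows of $\widetilde M$ thus have $o(n^2/\log^2n)$ nonzero entries and total squared norm $o(n^2)$. The same norm bound holds for $[\widetilde M]_k$, whose rows are orthogonal projections of those of $\widetilde M$. The triangle inequality finishes the proof.
\end{proof}

This answers RQ1 in the negative. It also shows that the bound $\|M-\widetilde M\|_F\le n((1-\alpha)^{T+1}+4\epsilon\alpha_{sum})$, called Theorem~5 in \cite{psne}, fails for a large constant truncation order $T$ and a small constant $\epsilon$. The proof there treats $x\mapsto\log^+(\mu nx)$ as $1$-Lipschitz, whereas its Lipschitz constant is $\mu n$.

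\subsection{Limits for All Algorithms}
The Orthogonal Vectors hypothesis states that, for every $c>0$, no randomized algorithm decides in time $O(N^{2-c})$ whether two families of $N$ subsets of $\{1,\dots,\lceil\log^2N\rceil\}$ contain a disjoint pair, one set from each. It follows from randomized SETH \cite{williams}. In this subsection algorithms run on a word RAM and output numbers with $n^{o(1)}$ bits.

\begin{theorem}\label{thm:hard}
Assume the Orthogonal Vectors hypothesis. Fix $\delta\in(0,1]$, $c>0$, $\alpha\in(0,1)$, $\mu\in(0,2]$, $T\ge2$ and $b\ge1$. For each guarantee below, no algorithm with running time $n^{1+\delta-c}\operatorname{poly}(k,m/n)$ outputs, with probability $2/3$, a factored matrix $B$ of rank at most $k$ that satisfies it.
\begin{enumerate}
\item[(a)] For NetMF: \ $\|M-B\|_F^2\le n\cdot\OPT+n^{1-\delta}$.
\item[(b)] For PPR: \ $\|M-B\|_F^2\le(1+n^{-\delta})\OPT+n^{1-\delta}$.
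\item[(c)] For PPR: \ $\|M-B\|_2^2\le n^{1-\delta}\sigma_{k+1}^2$.
\end{enumerate}
\end{theorem}

The proof is in Section~\ref{app:hard}. Part (a) matches the exponent of Theorem~\ref{thm:main} for every $\delta$, even though it allows a multiplicative loss of $n$. Part (b) shows that the running time must depend polynomially on $1/\eps$. Part (c), with $\delta$ close to $1$, shows that a constant-factor approximation in the spectral norm needs time $n^{2-o(1)}$.

\section{Conclusion}
The logarithmic proximity matrices used in network embedding can be factorized almost optimally in nearly linear time. The method is to let a sparse estimate choose a few columns, and then to factorize those columns exactly. Our results are theoretical, and we have not evaluated RENE experimentally. We leave open the best power of $1/\eps$, and whether the additive term can be removed for PPR when $k$ is much larger than $\log^2n$.

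\section{Appendix}
\subsection{Error and Running Time Analysis}\label{app:error}
Lemmas~\ref{lem:regress} and \ref{lem:lra} are versions of results in \cite{dmm} and \cite{cmm}. We prove them in the form we need.

\begin{lemma}\label{lem:regress}
Let $Q\in\mathbb R^{n\times r}$ have orthonormal columns, let $R^*=M-QQ^\top M$, and let $t\ge11r\ln(4r)$. There is a routine $\textsc{Regress}(Q,t)$, with expected time $\tO(t(s+nr))$, that returns $B=QY$ such that $\|M-B\|_F^2-\|R^*\|_F^2$ is nonnegative and has expectation at most $(8r/t)\|R^*\|_F^2$.
\end{lemma}

\begin{proof}
Let $l_u$ be the squared norm of row $u$ of $Q$. Let $\Omega$ have $t$ independent rows, each equal to $\sqrt{r/(tl_u)}\,e_u^\top$ with probability $l_u/r$. By \eqref{eq:bernstein} with $\gamma=r/t$, the event $Q^\top\Omega^\top\Omega Q\succeq I/2$ has probability at least $1/2$. Resample until it holds, and put $Y=(Q^\top\Omega^\top\Omega Q)^{-1}Q^\top\Omega^\top\Omega M$. Then
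\[
\|M-B\|_F^2-\|R^*\|_F^2=\|Y-Q^\top M\|_F^2\le4\|Q^\top\Omega^\top\Omega R^*\|_F^2 .
\]
Before conditioning, the last matrix is a sum of $t$ independent terms with mean $Q^\top R^*/t=0$. Its expected squared norm is therefore at most $(r/t)\|R^*\|_F^2$. Conditioning at most doubles this.
\end{proof}

\begin{lemma}\label{lem:lra}
Let $C$ be a $(\lambda,\eps)$-sketch with $\eps\le1/2$, and let $\Phi$ project onto $k$ top eigenvectors of $CC^\top$. Then $\|M-\Phi M\|_F^2\le\OPT+4\eps(\OPT+k\lambda)$.
\end{lemma}

\begin{proof}
Write $H=H_\lambda$ and $H'=CC^\top+\lambda I$. Let $\Phi_*$ project onto $k$ top eigenvectors of $MM^\top$, and let $\Psi$ project onto the sum of the ranges of $\Phi$ and $\Phi_*$. The excess error is $x=\tr((\Phi_*-\Phi)H)$, while $\tr((\Phi_*-\Phi)H')\le0$. Both $\Psi-\Phi\preceq I-\Phi$ and $\Psi-\Phi_*\preceq I-\Phi_*$ are projections of rank at most $k$. Hence
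\begin{align*}
x&\le\tr\big((\Psi-\Phi)(H-H')\big)+\tr\big((\Psi-\Phi_*)(H'-H)\big)\\
&\le\eps\tr\big((\Psi-\Phi)H\big)+\eps\tr\big((\Psi-\Phi_*)H\big)
\le\eps(\OPT+x+k\lambda)+\eps(\OPT+k\lambda).
\end{align*}
Rearranging gives the claim.
\end{proof}

\begin{lemma}\label{lem:refine}
Suppose that $C$ is a $(2\lambda,1/2)$-sketch with $\tO(k)$ columns, $\sd(\lambda)=O(k)$ and $\eps\le1/2$. W.h.p., $\textsc{Refine}(C,\lambda,\eps)$ returns a $(\lambda,\eps)$-sketch with $\tO(k/\eps^2)$ columns and a number $\hat d$ such that
\[
\hat d\ge9k\ \Rightarrow\ \sd(\lambda)\ge2k,\qquad\quad \hat d<9k\ \Rightarrow\ \sd(\lambda)\le48k .
\]
Its expected time is $\tO\big(\eps^{-2}(sk+nk^2+(L^2S+k\|M\|_F^2)/\lambda)\big)$.
\end{lemma}

\begin{proof}
Define $g_v=M_v^\top\widehat H^{-1}M_v$ for all $v$, and put $g=\sum_vg_v$ and $R=M-B$. The hypothesis gives $\frac12H_\lambda\preceq\widehat H\preceq3H_\lambda$. Therefore
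\begin{equation}\label{eq:g}
M_v^\top H_\lambda^{-1}M_v\le3g_v,\qquad \sd(\lambda)/3\le g\le2\sd(\lambda).
\end{equation}

\emph{The kept set.} Since $\widehat H\succeq2\lambda I$,
\begin{equation}\label{eq:split}
g_v\le2B_v^\top\widehat H^{-1}B_v+\|R_v\|^2/\lambda,\qquad
B_v^\top\widehat H^{-1}B_v\le2g_v+\|R_v\|^2/\lambda .
\end{equation}
If $q_v\le\rho g_v$, the first inequality shows that $v\in J_1$ or $\|R_v\|^2\ge\theta q_v$. By Theorem~\ref{thm:residual}, w.h.p.\ the kept set is exactly $\{v:q_v\le\rho g_v\}$. It suffices to analyse this set. Its indicators $\chi_v$ are independent, with means $\bar p_v=\min(1,\rho g_v)$.

\emph{The sketch.} For $0<\bar p_v<1$ put $Z_v=(\chi_v/\bar p_v-1)H_\lambda^{-1/2}M_vM_v^\top H_\lambda^{-1/2}$. The other columns cause no error. By \eqref{eq:g}, $\|Z_v\|_2\le3/\rho$ and $\sum_v\E Z_v^2\preceq(3/\rho)H_\lambda^{-1/2}MM^\top H_\lambda^{-1/2}\preceq(3/\rho)I$. By \eqref{eq:bernstein}, the output is a $(\lambda,\eps)$-sketch except with probability $2ne^{-a}$.

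\emph{The estimate.} We have $\hat d=\sum_{v:g_v>0}\chi_vg_v/\bar p_v$, so $\E\hat d=g$. Each term is either constant or equal to $\chi_v/\rho$. By \eqref{eq:chernoff}, w.h.p.\ $|\sqrt{\hat d}-\sqrt g|\le\sqrt{a/\rho}\le1$. Thus $\hat d\ge9k$ implies $g\ge4k$, and $\hat d<9k$ implies $g\le16k$. With \eqref{eq:g} this proves both implications. The number of kept columns is at most $\rho\hat d=\tO(k/\eps^2)$.

\emph{The time.} We have $I-QQ^\top\preceq2\lambda\widehat H^{-1}$, so $\|M-QQ^\top M\|_F^2\le2\lambda g$. Lemma~\ref{lem:regress} gives $\E\|R\|_F^2=O(\lambda k)$. The second inequality in \eqref{eq:split} and Theorem~\ref{thm:residual} then give $\E(|J_1|+|J_2|)=\tO(\rho k)$. Each of these columns costs $O(s+nr)$. The SVD, the regression and the set $J_1$ cost $\tO(sk+nk^2)$. Adding the time in Theorem~\ref{thm:residual} completes the proof.
\end{proof}

\stitle{The Proof of Theorem~\ref{thm:general}.}
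Since $\|M\|_F^2\le4S$, the empty matrix is a $(4S,1/2)$-sketch and $\sd(4S)\le1$. By induction, Lemma~\ref{lem:refine} and \eqref{eq:sd} show that every call to \textsc{Refine} receives a valid sketch and has $\sd(\lambda)\le192k$. There are $O(\log n)$ calls, each with $\lambda\ge\min(2S,\Delta/(4k))$. Line 6 costs $\tO(nk^2/\eps^4)$ and Line 7 costs $\tO((sk+nk^2)/\eps)$. Using $L^2\le s$, the expected time is as stated. We stop the algorithm at $100$ times this bound, which loses probability at most $0.01$.

When the loop ends, either $\lambda\le\Delta/k$ or $\sd(\lambda)\ge2k$. In the second case $\lambda\le\OPT/k$ by \eqref{eq:sd}. So after Line 5 we have $k\lambda\le(\OPT+\Delta)/2$, and Lemma~\ref{lem:lra} gives
\[
\|M-UU^\top M\|_F^2\le\OPT+0.6\,\eps(\OPT+\Delta).
\]
By Lemma~\ref{lem:regress} and Markov's inequality, Line 7 multiplies this by at most $1+\eps/10$ with probability $0.99$. The product is at most $(1+\eps)\OPT+\eps\Delta$. All other failures have total probability $\tO(n^{-9})$. \qed

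\stitle{The Proof of Theorem~\ref{thm:main}.}
If $\eps<1/n$, there is time to form $M$ and its SVD, so assume $\eps\ge1/n$. Truncate the series for $\Pi$ after $O(\log n)$ terms. As $\log^+$ is $1$-Lipschitz, this changes $M$ by at most $n^{-3}$ in Frobenius norm. The squared errors that concern us change by $\tO(n^{-2})$, which is absorbed by halving $\eps$. For nonnegative $\beta_r$,
\[
\sum_{r=0}^{t}\beta_rP^r=\begin{pmatrix}I&0\end{pmatrix}
\begin{pmatrix}P&\beta_0I\\0&I\end{pmatrix}\cdots
\begin{pmatrix}P&\beta_tI\\0&I\end{pmatrix}\begin{pmatrix}0\\I\end{pmatrix}.
\]
Transposes of layered matrices are layered, and so are sums, by using block-diagonal factors. So all four matrices are layered with $L=O(\log n)$ and $s=O(m\log n)$.

The inequality $W_{uv}\le\frac12\big(\frac1{d_u+1}+\frac1{d_v+1}\big)$, summed over equal or adjacent $u,v$, gives $\sum_{u,v}W_{uv}\le n$. Hence $S\le\mu n^2$ for PPR and PSNE. Also $S\le2\mu n^2$ for STRAP and $S\le2mn$ for NetMF. In all cases $S=O(mn)$, the entries of $M$ are $O(\log n)$, and $\|M\|_F^2=\tO(n^2)$. Apply Theorem~\ref{thm:general} with $\Delta=n$ or $\Delta=n^{1-\delta}$. \qed

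\stitle{The Proof of Corollary~\ref{cor:pure}.}
We have $\Pi_{uu}\ge\alpha$ and $(W\Pi)_{uu}\ge\alpha/(d_u+1)$. So $\tr M\ge n\tau$, by Jensen's inequality in the second case. Since $\log^+x\le(2/e)\sqrt x$ and $S\le\mu n^2$, we have $\|M\|_F\le(2/e)\sqrt\mu\,n$. Therefore
\[
n\tau\le\sum_i\sigma_i\le\sqrt k\,\|M\|_F+\sqrt{n\cdot\OPT}\le n(\tau-1)+\sqrt{n\cdot\OPT},
\]
and $\OPT\ge n$. \qed

\stitle{The Proof of Corollary~\ref{cor:embed}.}
Put $F=[M]_k-B$ and $R=M-[M]_k$. By the gap, $[M]_k$ is also a best rank-$k$ approximation of $[M]_k+R/(1-\gamma)$. Comparing it with $B$ gives $2\langle F,R\rangle\ge-(1-\gamma)\|F\|_F^2$. So
\[
\eps(\OPT+n)\ge\|M-B\|_F^2-\OPT=\|F\|_F^2+2\langle F,R\rangle\ge\gamma\|F\|_F^2 .
\]
The Araki--Yamagami inequality \cite{ay} states that $\|(BB^\top)^{1/2}-(B'B'^\top)^{1/2}\|_F\le\sqrt2\,\|B-B'\|_F$. Apply it with $B'=[M]_k$, noting that $ZZ^\top=(BB^\top)^{1/2}$. \qed

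\subsection{Hardness Analysis}\label{app:hard}
\stitle{The Proof of Theorem~\ref{thm:hard}.}
We may assume $c<\delta$. Take an Orthogonal Vectors instance over $g=\lceil\log^2N\rceil$ elements in which all sets are nonempty.

\emph{Step 1: at most one disjoint pair.} Keep each set of the first family with probability $2^{-i}$ and each set of the second with probability $2^{-j}$. Replace the others by the whole universe. Suppose a disjoint pair exists. For a suitable $i$, with constant probability exactly one set that has a partner survives in the first family. For a suitable $j$, with constant probability exactly one of its partners survives. We try all $i,j=O(\log N)$, each polylogarithmically many times. So it suffices to distinguish no disjoint pair from exactly one.

\emph{Step 2: one balanced family.} Put $w=g+1$. Give each family its own block of $w$ new elements, and pad each of its sets to size $w$ with an initial segment of that block. There are now $g'=3g+2$ elements. For each element, add $N$ copies of a set of size $w$ that contains it and the first elements of both blocks. With $\kappa=g'+2$, we obtain $\kappa N$ sets of size $w$, and every element lies in at least $N$ of them. The only disjoint pair, if there is one, is the original one.

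\emph{Step 3: the graph.} Fix $\varphi>(1-\delta)/(1+\delta)$ and put $t=\lceil N^\varphi\rceil$. Create $t$ \emph{data vertices} for each set, $n_0=\kappa Nt$ in total. For each element $e$, create a \emph{hub} adjacent to the data vertices whose set contains $e$. Its degree $d_e$ lies in $[n_0/\kappa,n_0]$. Create $y=\lceil2^{\sqrt{\log N}}\rceil$ further hubs adjacent to all data vertices. Finally add a disjoint star, whose size is chosen in Step 4.

Each data vertex has degree $d=w+y$. Put $\nu=w/d$, and let $J$ be the all-ones matrix. The two-step transition matrix on the data vertices is
\[
(1-\nu)J/n_0+\nu K,\qquad\text{where }K_{uv}=\frac1w\sum_{e\in u\cap v}\frac1{d_e}.
\]
The matrix $K$ is symmetric and stochastic, and has rank at most $g'$. All entries of $n_0K^j$, for $j\ge1$, are at most $\kappa$. Moreover $n_0K_{uv}$ is $0$ on disjoint pairs and at least $1/w$ on all others.

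Let $\beta_r$ be the coefficient of $P^r$. It is $\alpha(1-\alpha)^r$ for PPR. For NetMF it is $1/T$ when $1\le r\le T$ and $0$ otherwise. Put $\gamma=\mu n/n_0$ for PPR and $\gamma=2m/(bdn_0)$ for NetMF. The graph is bipartite, and the $j$-th power of the two-step matrix is $(1-\nu^j)J/n_0+\nu^jK^j$. So the data block of $X$ equals $\gamma n_0\beta_0I+X^\circ$, where
\[
X^\circ=\gamma(c_0J+Y),\qquad c_0=\sum_{j\ge1}\beta_{2j}(1-\nu^j),\qquad Y=n_0\sum_{j\ge1}\beta_{2j}\nu^jK^j .
\]
Put $\xi=\beta_2\nu/w=N^{-o(1)}$. On intersecting pairs $\xi\le Y_{uv}\le\kappa\nu$. On disjoint pairs $0\le Y_{uv}\le\kappa\nu^2=o(\xi)$.

\emph{Step 4: placing the threshold.} Let $\gamma_*=1/(c_0+\xi/2)$. For both matrices $\sum_{j\ge1}\beta_{2j}\le1/2$, so $\beta_2/2\le c_0\le1/2-\beta_2\nu$. Hence $2+2\beta_2\nu\le\gamma_*=O(1)$. Without the star, $\gamma\le2(1+(y+g')/n_0)<\gamma_*$. Each leaf of the star raises $\gamma$ by $O(1/n_0)$ and by $\Omega(1/(dn_0))$. Take the smallest star for which $\gamma\ge\gamma_*$. Then $\gamma=\gamma_*+O(1/n_0)$, and both $n$ and $m$ are $N^{1+\varphi+o(1)}$. For large $N$, all entries of $X^\circ$ are $1+O(\kappa\nu)$, and
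\[
X^\circ_{uv}>1\ \text{ on intersecting pairs},\qquad X^\circ_{uv}\le1-\xi/2\ \text{ on disjoint pairs}.
\]
Thus $\log^+X^\circ=\ln X^\circ+E$ entrywise. If there is no disjoint pair, then $E=0$. If there is exactly one, then $E$ consists of two constant $t\times t$ blocks with entries at least $\xi/2$.

\emph{Step 5: a low-rank description.} The matrix $X^\circ-J$ has rank at most $g'+1$ and entries $O(\kappa\nu)$. Apply to it, entrywise, the Taylor polynomial of $\ln(1+x)$ of degree $q=O(\sqrt{\log N})$. This gives a matrix $Z$ within $n^{-3}$ of $\ln X^\circ$ in every entry, of rank at most $k_0=q(g'+1)^q=n^{o(1)}$. A factorization of $Z$ can be computed in time $n^{1+o(1)}$, with $n^{o(1)}$ bits of precision. Indeed, $K=FF^\top$ for an explicit $n_0\times g'$ matrix $F$, the series for $Y$ reduces to a series in $F^\top F$, and entrywise powers correspond to tensor powers of the rows of the factors.

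Let $M^\circ$ be $M$ with two changes. The data block is replaced by $Z+E$. On the leaves of the star, the diagonal entries are replaced by the common off-diagonal value. Then $M^\circ$ has rank at most
\[
k=k_0+2(y+g')+4=n^{o(1)}.
\]
The difference $\Lambda=M-M^\circ$ is a diagonal matrix with entries $O(\log n)$ plus a matrix of Frobenius norm at most $n^{-2}$. For NetMF the diagonal part vanishes, since $\beta_0=0$. In both cases $\OPT\le\|\Lambda\|_F^2$ and $\sigma_{k+1}\le\|\Lambda\|_2=O(\log n)$.

\emph{Step 6: decoding.} Let $x=\|B-M^\circ\|_F$. Each of the three guarantees implies $x^2\le n^{1-\delta+o(1)}$.
\begin{itemize}
\item In case (a), this follows from $\|\Lambda\|_F\le n^{-2}$.
\item In case (b), $B-M^\circ$ has rank at most $2k$, so $\|M-B\|_F^2\ge\|\Lambda\|_F^2-2\sqrt{2k}\,\|\Lambda\|_2\,x+x^2$. As $\|\Lambda\|_F^2=O(n\log^2n)$, we get $x^2-n^{o(1)}x\le O(n^{1-\delta}\log^2n)$.
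\item In case (c), $x\le\sqrt{2k}\,\|B-M^\circ\|_2\le\sqrt{2k}\,(n^{(1-\delta)/2}+1)\|\Lambda\|_2$.
\end{itemize}
The choice of $\varphi$ means that $2\varphi>(1+\varphi)(1-\delta)$, so $x=o(\xi t)$. From the factorizations, compute in time $n^{1+o(1)}$ the Frobenius distance between $Z$ and the data block of $B$. It is $o(\xi t)$ if there is no disjoint pair, and at least $\xi t/4$ if there is exactly one. Repetition makes the error probability negligible.

The total time is $N^{(1+\varphi)(1+\delta-c)+o(1)}$. As $\varphi$ decreases to $(1-\delta)/(1+\delta)$, the exponent tends to $2-2c/(1+\delta)<2$. This contradicts the hypothesis. \qed

\end{document}
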